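\documentclass[12pt,a4paper,oneside]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cube}{[0,1]^d}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title[Concentration by symmetry]{Concentration for random Euclidean
combinatorial optimization by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that, in dimension $d\ge3$, the optimal $p$--costs of
random bipartite matching and of the mono- and bipartite traveling salesperson
problems concentrate around their means. D'Achille, Mattesini and Trevisan
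proved this for $1\le p<d^2/2$ by bounding the longest optimal edge. Our proof
needs no information on the geometry of the optimiser, is the same for the
three problems, and covers every $p\ge1$. It reveals the binary digits of the
points one at a time and uses the exchangeability of points that share a
dyadic cube.
\end{abstract}

\maketitle

\section{Introduction and overview}
\label{sec:intro}

This note concerns the fluctuations of combinatorial optimization problems
whose input is one or two clouds of $n$ independent uniform points in $\cube$.
An edge of length $\ell$ costs $\ell^p$, with $p\ge1$ fixed, and the total cost
is to be minimised. We consider the following models.
\begin{itemize}[leftmargin=2.5em]
\item Bipartite matching. The edges pair each point of the first cloud with a
different point of the second.
\item Traveling salesperson problem (TSP). The edges form a single cycle
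through all the points. There is one cloud in the monopartite problem. In the
bipartite problem there are two, and the cycle alternates between them.
\end{itemize}
For $d\ge3$ the optimal cost $\cC$ has mean of order $n^{1-p/d}$. The question
is whether its fluctuations are of smaller order.

\subsection{Main results and proof strategy (informal)}

D'Achille, Mattesini and Trevisan \cite[Theorems 2.1, 3.1 and 3.4]{DMT} showed
for all three models that, if $d\ge3$ and $1\le p<d^2/2$, there are $\theta>0$
and $C<\infty$, depending only on $p$ and $d$, with
\begin{equation}\label{eq:goal}
\PP\big(|\cC-\EE[\cC]|\ge\lambda n^{1-p/d}\big)\le Cn^{-\theta}\lambda^{-2}
\qquad\text{for all }\lambda>0.
\end{equation}
Theorems~\ref{thm:matching}, \ref{thm:tsp} and~\ref{thm:btsp} below give
\eqref{eq:goal} for every $p\ge1$, with any exponent
\[
0<\theta<\min\{1-2/d,\ 2/p\}.
\]

The difficulty lies in the range $p>2$. Let $g_v$ be the norm of the gradient
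of $\cC$ with respect to the point labelled $v$. The Poincar\'e inequality asks
for a bound on $\sum_v g_v^2$, whereas the cost controls only
$\sum_v g_v^{q}$, with $q=p/(p-1)<2$. Passing from $q$ to $2$ is efficient only
if $(g_v)$ is spread over many labels. In \cite{DMT} this is obtained by ruling
out long edges. We instead replace $(g_v)$ by a conditional average, which is
spread out by symmetry. There are two steps.

\medskip
\noindent(A) \emph{Analytic tool: a dyadic Poincar\'e inequality.}
Let $\cF_k$ record which dyadic cube of side $2^{-k}$ contains each point.
Orthogonality of martingale increments gives (Lemma~\ref{lem:poincare})
\[
\Var(\cC)\le d\sum_{k\ge1}4^{-k}\,
\EE\Big[\sum_v\EE[g_v\mid\cF_k]^2\Big].
\]

\noindent(B) \emph{Symmetry input: points in one cube are exchangeable.}
The cost does not depend on how a cloud is labelled. So $\EE[g_v\mid\cF_k]$
takes the same value at all points of a cloud that lie in the same cube, and
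there are about $m=n2^{-kd}$ of them. If each value of a vector $a$ is repeated
at least $m$ times, then $\|a\|_2^2\le m^{2/p-1}\|a\|_q^2$
(Lemma~\ref{lem:symmetry}). This gain makes the coarse scales small, and the
weight $4^{-k}$ takes care of the fine ones.

\subsection{Related literature and context}

The asymptotics of the mean cost go back to \cite{BHH} for the TSP and to
\cite{AKT} for matching; see the books \cite{Steele,Yukich}. For matching with
$d\ge3$ and any $p\ge1$, the rescaled mean converges \cite{GT21}. Like
\cite{DMT}, we take the order of the mean as an input.

Concentration for $p<d$ is in \cite[Remark 6.5]{GT21} and
\cite[Proposition 5.3]{GT24}. The extension to $p<d^2/2$ in \cite{DMT} uses,
for each model, an exchange move, a local estimate of one edge by nearby edges,
and a resulting bound on the longest edge. Goldman, Koch and Trevisan
\cite{GKT} then reached every $p\ge2$ for matching on the flat torus. They
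bound all moments of the edge lengths through a large-scale regularity theory
for optimal transport, based on equations of $p$--Laplace type. None of these
steps is needed here. We know of no earlier proof for $p\ge d^2/2$ on the cube.
We do borrow from \cite{DMT} the elementary bounds \eqref{eq:gradient},
\eqref{eq:square} and \eqref{eq:btsp-mean} and the treatment of the easy case
$p\le2$, all of which are reproved below.

Step (A) has several precedents. Expanding continuous variables in binary
digits is a standard device in the study of influences \cite{BKKKL}.
Inequalities that sum coarse-grained gradients over scales are known in
homogenization as multiscale Poincar\'e inequalities \cite{AKM}, and
\cite{GGM} contains one for particle configurations. Improving on the
Poincar\'e inequality by smoothing the gradient is a main theme of
\cite{Chatterjee}, and symmetries are used to bound variances, in a different
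way, in \cite{BCE}. Our contribution is the observation that (A) and (B)
together make edge estimates unnecessary.

\subsection{Extensions and open problems}

Proposition~\ref{prop:variance}, from which the three theorems follow, holds in
every dimension. For matching in $d=2$ the mean $r$--cost has order
$n(\log n/n)^{r/2}$ for all $r\ge1$ (see \cite{AKT} and \cite[(1.1)]{GT21}), so
the proposition gives $\Var(\cC)/\EE[\cC]^2=O(1/\log n)$ for every $p\ge1$. It
is stated for graphs of degree at most two, but any other fixed bound on the
degrees changes only the constants.

We do not obtain the best exponent. For $p>2d/(d-2)$, the rate of \cite{GKT} on
the torus, $n^{-(1-2/d)}$ up to logarithms, is better than ours. The theorems
of \cite{DMT} leave $\theta$ unspecified. For $p>2$ their proofs allow any
$\theta<(d^2-2p)/(d(p+d))$, which is better than ours when $d\ge7$ and $p$ lies
in an intermediate range, and never when $d\le6$. For quadratic matching on the
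torus the true order of the variance is determined in \cite{FM,Feng}. Finally,
our argument says nothing about the $p\to q$ transfer conjecture of \cite{DMT}
on the moments of the edge lengths, which \cite{GKT} proves on the torus for
$p\ge2$, up to logarithms.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:matching} contains the whole concentration argument and
applies it to matching. Section~\ref{sec:tsp} supplies the bounds on the mean
that are needed to apply it to the two TSPs.

\section{Concentration for bipartite matching}
\label{sec:matching}

For $\mathbf x,\mathbf y\in(\cube)^n$ and $p\ge1$, put
\[
\cC^p_{bM}(\mathbf x,\mathbf y)
=\min_{\sigma\in\mathcal S_n}\sum_{i=1}^n|x_i-y_{\sigma(i)}|^p .
\]
Throughout, $\mathbf X$ and $\mathbf Y$ are independent clouds of $n$
independent uniform points in $\cube$. The notation $A\lesssim B$ means
$A\le CB$, with $C$ depending only on $d$ and on the exponent of the cost. We
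use the known bound on the mean: for $d\ge3$ and $r\ge1$,
\begin{equation}\label{eq:matching-mean}
\EE[\cC^r_{bM}(\mathbf X,\mathbf Y)]\lesssim n^{1-r/d}.
\end{equation}
It is contained in \cite[Theorem 1.1]{GT21}, which states that the ratio of the
two sides has a finite limit as $n\to\infty$. For $d\ge3$ our rate is
\begin{equation}\label{eq:rate}
\delta_n=
\begin{cases}
n^{-(1-2/d)}&\text{if }1\le p<2d/(d-2),\\
n^{-2/p}\log(2n)&\text{if }p\ge2d/(d-2).
\end{cases}
\end{equation}

\begin{theorem}[\textsc{Concentration for bipartite matching}]
\label{thm:matching}
For every $d\ge3$ and $p\ge1$ there is $C=C(p,d)<\infty$ such that, whenever
$n\ge1$ and $\lambda>0$,
\[
\PP\Big(\big|\cC^p_{bM}(\mathbf X,\mathbf Y)
-\EE[\cC^p_{bM}(\mathbf X,\mathbf Y)]\big|\ge\lambda n^{1-p/d}\Big)
\le C\delta_n\lambda^{-2}.
\]
In particular, \eqref{eq:goal} holds for each fixed
$0<\theta<\min\{1-2/d,2/p\}$.
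\end{theorem}

\subsection{Dyadic Poincar\'e inequality and symmetry}

We choose a notation that also covers Section~\ref{sec:tsp}. Let $V$ be the set
of labels of one or two clouds of $n$ points each, and let
$\mathbf Z=(Z_v)_{v\in V}$ be independent and uniform in $\cube$. Write
$\nabla_v$ for the gradient in the variable $z_v$. Let $\cF_k$ be generated by
the first $k$ binary digits of all coordinates of $\mathbf Z$. Its atoms are
the events $\{\mathbf Z\in\prod_vQ_v\}$, where the $Q_v$ are dyadic cubes of
side $2^{-k}$.

\begin{lemma}[Dyadic Poincar\'e inequality]\label{lem:poincare}
If $f:(\cube)^V\to\mathbb R$ is Lipschitz, then
\[
\Var\big(f(\mathbf Z)\big)\le d\sum_{k\ge1}4^{-k}\,
\EE\Big[\sum_{v\in V}\EE\big[\,|\nabla_vf(\mathbf Z)|\bigm|\cF_k\big]^2\Big].
\]
\end{lemma}

\begin{proof}
Reveal the binary digits of the $d|V|$ coordinates one at a time: all first
digits in a fixed order, then all second digits, and so on. The conditional
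expectations of $f(\mathbf Z)$ form a martingale, which converges uniformly to
$f(\mathbf Z)$. The variance is therefore the sum of $\EE[\Delta^2]$ over its
increments $\Delta$.

Consider the step that reveals the $k$th digit of one coordinate of $Z_v$. Let
$e$ be the unit vector of that coordinate, let $h=2^{-k}$, and let
$\mathcal H\subset\cF_k$ be generated by the digits revealed earlier. Given
$\mathcal H$, the configuration $\mathbf Z$ is uniform in a box $R$ whose side
in direction $e$ has length $2h$. The new digit selects one of its halves,
$R_0$ or $R_0+he$, so
\[
\Delta=\pm\frac1{2|R_0|}\int_{R_0}
\big(f(\mathbf z+he)-f(\mathbf z)\big)\,d\mathbf z .
\]
The modulus of the integrand is at most the integral of $|\partial_ef|$ along
the chord of $R$ through $\mathbf z$ parallel to $e$. This chord has length
$2h$, so Fubini's theorem gives
\[
|\Delta|\le\frac h{|R|}\int_R|\partial_ef|
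\le h\,\EE\big[\,|\nabla_vf(\mathbf Z)|\bigm|\mathcal H\big].
\]
Since $\mathcal H\subset\cF_k$, replacing $\mathcal H$ by $\cF_k$ can only
increase the second moment of the right-hand side. Each pair $(k,v)$ accounts
for $d$ steps, and the lemma follows.
\end{proof}

Let $\mathcal G$ be a nonempty family of simple graphs on $V$ in which every
vertex has degree one or two. Assume that $\mathcal G$ is preserved by
permuting the labels within a cloud. We call
\[
\cC^p(\mathbf z)=\min_{G\in\mathcal G}\sum_{\{u,v\}\in G}|z_u-z_v|^p
\]
a \emph{symmetric cost}. The matching cost is an example. We abbreviate
$\cC^p=\cC^p(\mathbf Z)$ and $g_v=|\nabla_v\cC^p(\mathbf Z)|$.

A symmetric cost is a minimum of finitely many Lipschitz functions, so it is
Lipschitz, and almost surely differentiable at $\mathbf Z$. Let $G$ be optimal
for $\mathbf Z$, and let $\ell_v$ be the length of the longest edge of $G$ at
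$v$. The cost of the fixed graph $G$ is almost surely smooth near $\mathbf Z$
and touches $\cC^p$ from above at $\mathbf Z$, so the two gradients agree.
Hence
\begin{equation}\label{eq:gradient}
g_v\le2p\,\ell_v^{\,p-1},\qquad\sum_v\ell_v^{\,p}\le2\,\cC^p .
\end{equation}
Also, a graph that is optimal for the exponent $2p$ has at most $2n$ edges.
Using it as a competitor and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:square}
(\cC^p)^2\le2n\,\cC^{2p}.
\end{equation}

Count the points of each cloud in each dyadic cube of side $2^{-k}$, and let
$N_k\ge1$ be the smallest of these counts that is not zero.

\begin{lemma}[Gain from symmetry]\label{lem:symmetry}
For a symmetric cost with $p>2$ and for every $k\ge1$,
\[
\sum_v\EE[g_v\mid\cF_k]^2\lesssim\EE[\cC^p\mid\cF_k]^{2-2/p}\,N_k^{2/p-1}.
\]
\end{lemma}

\begin{proof}
Fix an atom $\{\mathbf Z\in\prod_wQ_w\}$ of $\cF_k$. On it put
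$a_v=\EE[g_v\mid\cF_k]$, and let $q=p/(p-1)\in(1,2)$. By Jensen's inequality
and \eqref{eq:gradient},
\[
S:=\sum_va_v^q\le\EE\Big[\sum_vg_v^q\Bigm|\cF_k\Big]
\lesssim\EE[\cC^p\mid\cF_k].
\]
Suppose that $u$ and $v$ belong to the same cloud and that $Q_u=Q_v$.
Exchanging $z_u$ and $z_v$ preserves the uniform measure on $\prod_wQ_w$. It
also preserves the cost, so it turns $g_u$ into $g_v$. Thus $a_u=a_v$. Every
term of $S$ is therefore repeated at least $N_k$ times, and $a_v^q\le S/N_k$
for all $v$. It follows that
\[
\sum_va_v^2\le S\,\max_va_v^{2-q}\le S^{2/q}N_k^{1-2/q}.
\]
This is the claim, because $2/q=2-2/p$.
\end{proof}

\subsection{Proof of Theorem \texorpdfstring{\ref{thm:matching}}{2.1}}

It remains to sum over the scales.

\begin{proposition}[Variance of a symmetric cost]\label{prop:variance}
Let $d\ge1$, $p\ge1$ and $\gamma=2/p+2/d-1$. Every symmetric cost satisfies
\[
\Var(\cC^p)\lesssim\big(n\,\EE[\cC^{2p}]\big)^{1-1/p}\,n^{-2/d}\cdot
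\begin{cases}
n^\gamma&\text{if }\gamma>0,\\
\log(2n)&\text{if }\gamma\le0.
\end{cases}
\]
In particular, if $d\ge3$ and $\EE[\cC^{2p}]\lesssim n^{1-2p/d}$, then
\begin{equation}\label{eq:variance}
\Var(\cC^p)\lesssim n^{2-2p/d}\,\delta_n .
\end{equation}
\end{proposition}

\begin{proof}
Put $K=\EE[(\cC^p)^2]^{1-1/p}$. By \eqref{eq:square},
$K\lesssim(n\,\EE[\cC^{2p}])^{1-1/p}$.

Let $p\le2$, so that $\gamma>0$ and $0\le2-2/p\le1$. By \eqref{eq:gradient} and
concavity, $\sum_vg_v^2\lesssim n^{2/p-1}(\cC^p)^{2-2/p}$.
Lemma~\ref{lem:poincare} and Jensen's inequality then give
\[
\Var(\cC^p)\lesssim\EE\Big[\sum_vg_v^2\Big]\lesssim Kn^{2/p-1}
=Kn^{-2/d}n^\gamma .
\]

Let $p>2$. Combine Lemmas~\ref{lem:poincare} and~\ref{lem:symmetry}, and apply
H\"older's inequality with exponents $p/(p-1)$ and $p$. Since conditioning does
not increase the second moment of $\cC^p$, we get
\begin{equation}\label{eq:scales}
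\Var(\cC^p)\lesssim K\sum_{k\ge1}4^{-k}\,\EE\big[N_k^{2-p}\big]^{1/p}.
\end{equation}
Each count at level $k$ is binomial with mean $m_k=n2^{-kd}$. By Chernoff's
bound, it is at most $m_k/2$ with probability at most $e^{-m_k/8}$. Put
$m_*=8p\log(2n)$. If $m_k\ge m_*$, there are at most $2\cdot2^{kd}\le2n$
counts, so
\[
\EE\big[N_k^{2-p}\big]\le(m_k/2)^{2-p}+(2n)^{1-p}\lesssim m_k^{2-p}.
\]
If $m_k<m_*$, we use only $N_k\ge1$. As $4^{-k}=(m_k/n)^{2/d}$, the bound
\eqref{eq:scales} becomes
\[
\Var(\cC^p)\lesssim Kn^{-2/d}\Big(\sum_{k:\,m_k\ge m_*}m_k^\gamma
+\sum_{k:\,m_k<m_*}m_k^{2/d}\Big).
\]
Both sums are geometric, and the second is $\lesssim(\log(2n))^{2/d}$. If
$\gamma>0$, both are $\lesssim n^\gamma$. If $\gamma\le0$, then $d\ge3$ and the
first sum has at most $\log_2n$ terms, each at most $1$, so both are
$\lesssim\log(2n)$. This proves the first assertion.

Under the hypothesis of the second assertion,
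\[
\big(n\,\EE[\cC^{2p}]\big)^{1-1/p}\,n^{-2/d}\lesssim n^{2-2p/d}\,n^{-2/p}.
\]
Since $\gamma-2/p=-(1-2/d)$, and $\gamma>0$ exactly when $p<2d/(d-2)$, we
obtain \eqref{eq:variance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
The matching cost is symmetric, so \eqref{eq:matching-mean} with $r=2p$ gives
\eqref{eq:variance}. Apply Chebyshev's inequality.
\end{proof}

\section{Concentration for the traveling salesperson problem}
\label{sec:tsp}

Both TSP costs are symmetric, so only their means have to be estimated.

\subsection{Monopartite case}

For $n\ge3$, let $\cC^p_{TS}(\mathbf x)$ be the symmetric cost in which
$\mathcal G$ consists of all Hamiltonian cycles on one cloud. For $r\ge1$,
\begin{equation}\label{eq:tsp-mean}
\EE[\cC^r_{TS}(\mathbf X)]\lesssim n^{1-r/d}.
\end{equation}
We recall the classical space-filling curve argument (see \cite{Steele}), which
works for all $r$. The $d$--dimensional Peano curve $\psi:[0,1]\to\cube$ is
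H\"older continuous of order $1/d$ and maps Lebesgue measure to Lebesgue
measure \cite{Milne}. The curve $\varphi(t)=\psi(|2t-1|)$, $0\le t\le1$, is
closed and has the same two properties on the circle $\mathbb R/\mathbb Z$. We
may therefore take $X_i=\varphi(U_i)$, with the $U_i$ independent and uniform
on the circle. Visiting the points in the cyclic order of the $U_i$ costs
$\lesssim\sum_iD_i^{r/d}$, where $D_i$ is the gap that follows $U_i$. Since
$\PP(D_i>s)=(1-s)^{n-1}\le e^{-(n-1)s}$ for $0\le s\le1$, we have
$\EE[D_i^{r/d}]\lesssim n^{-r/d}$, and \eqref{eq:tsp-mean} follows.

\begin{theorem}[\textsc{Concentration for Euclidean TSP}]\label{thm:tsp}
For every $d\ge3$ and $p\ge1$ there is $C=C(p,d)<\infty$ such that, whenever
$n\ge3$ and $\lambda>0$,
\[
\PP\Big(\big|\cC^p_{TS}(\mathbf X)-\EE[\cC^p_{TS}(\mathbf X)]\big|
\ge\lambda n^{1-p/d}\Big)\le C\delta_n\lambda^{-2},
\]
with $\delta_n$ as in \eqref{eq:rate}.
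\end{theorem}

\begin{proof}
Use \eqref{eq:tsp-mean} with $r=2p$, Proposition~\ref{prop:variance} and
Chebyshev's inequality.
\end{proof}

\subsection{Bipartite case}

For $n\ge3$, let $\cC^p_{bTS}(\mathbf x,\mathbf y)$ be the symmetric cost in
which $\mathcal G$ consists of all Hamiltonian cycles that alternate between
the two clouds. To bound its mean we follow \cite{DMT}. Take an $r$--optimal
tour of $\mathbf x$, and insert after each $x_i$ its partner in an $r$--optimal
matching. The result is an alternating cycle, and the triangle inequality gives
\[
\cC^r_{bTS}(\mathbf x,\mathbf y)
\le(1+2^{r-1})\,\cC^r_{bM}(\mathbf x,\mathbf y)
+2^{r-1}\,\cC^r_{TS}(\mathbf x).
\]
By \eqref{eq:matching-mean} and \eqref{eq:tsp-mean}, for $d\ge3$ and $r\ge1$,
\begin{equation}\label{eq:btsp-mean}
\EE[\cC^r_{bTS}(\mathbf X,\mathbf Y)]\lesssim n^{1-r/d}.
\end{equation}

\begin{theorem}[\textsc{Concentration for bipartite TSP}]\label{thm:btsp}
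For every $d\ge3$ and $p\ge1$ there is $C=C(p,d)<\infty$ such that, whenever
$n\ge3$ and $\lambda>0$,
\[
\PP\Big(\big|\cC^p_{bTS}(\mathbf X,\mathbf Y)
-\EE[\cC^p_{bTS}(\mathbf X,\mathbf Y)]\big|\ge\lambda n^{1-p/d}\Big)
\le C\delta_n\lambda^{-2},
\]
with $\delta_n$ as in \eqref{eq:rate}.
\end{theorem}

\begin{proof}
Use \eqref{eq:btsp-mean} with $r=2p$, Proposition~\ref{prop:variance} and
Chebyshev's inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKT}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady.
On optimal matchings.
\emph{Combinatorica}, 4:259--264, 1984.

\bibitem{AKM}
S.~Armstrong, T.~Kuusi, and J.-C.~Mourrat.
\emph{Quantitative Stochastic Homogenization and Large-Scale Regularity}.
Springer, 2019.

\bibitem{BCE}
F.~Barthe and D.~Cordero-Erausquin.
Invariances in variance estimates.
\emph{Proc. Lond. Math. Soc.}, 106:33--64, 2013.

\bibitem{BHH}
J.~Beardwood, J.~H. Halton, and J.~M. Hammersley.
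The shortest path through many points.
\emph{Proc. Cambridge Philos. Soc.}, 55:299--327, 1959.

\bibitem{BKKKL}
J.~Bourgain, J.~Kahn, G.~Kalai, Y.~Katznelson, and N.~Linial.
The influence of variables in product spaces.
\emph{Israel J. Math.}, 77:55--64, 1992.

\bibitem{Chatterjee}
S.~Chatterjee.
\emph{Superconcentration and Related Topics}.
Springer, 2014.

\bibitem{DMT}
M.~D'Achille, F.~Mattesini, and D.~Trevisan.
Concentration for random Euclidean combinatorial optimization.
arXiv:2602.21851, 2026.

\bibitem{Feng}
S.~Feng.
Fluctuations of the quadratic matching cost on the flat torus: dimensions five
and higher.
arXiv:2610.14304, 2026.

\bibitem{FM}
S.~Feng and G.~Mordant.
Fluctuations of the quadratic matching cost on the flat torus: dimensions two,
three and four.
arXiv:2609.26597, 2026.

\bibitem{GGM}
A.~Giunti, C.~Gu, and J.-C.~Mourrat.
Quantitative homogenization of interacting particle systems.
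\emph{Ann. Probab.}, 50:1885--1946, 2022.

\bibitem{GKT}
M.~Goldman, L.~Koch, and D.~Trevisan.
Large-scale regularity theory for optimal $p$-transport maps and application to
concentration in the matching problem.
arXiv:2611.25660, 2026.

\bibitem{GT21}
M.~Goldman and D.~Trevisan.
Convergence of asymptotic costs for random Euclidean matching problems.
\emph{Probab. Math. Phys.}, 2:341--362, 2021.

\bibitem{GT24}
M.~Goldman and D.~Trevisan.
Optimal transport methods for combinatorial optimization over two random point
sets.
\emph{Probab. Theory Related Fields}, 188:1315--1384, 2024.

\bibitem{Milne}
S.~C. Milne.
Peano curves and smoothness of functions.
\emph{Adv. Math.}, 35:129--157, 1980.

\bibitem{Steele}
J.~M. Steele.
\emph{Probability Theory and Combinatorial Optimization}.
SIAM, 1997.

\bibitem{Yukich}
J.~E. Yukich.
\emph{Probability Theory of Classical Euclidean Optimization Problems}.
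Lecture Notes in Mathematics 1675. Springer, 1998.

\end{thebibliography}

\end{document}
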